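# A Short Analysis of PAC Subset Selection in Stochastic Multi-armed Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the task of finding $m$ nearly best arms of a stochastic $n$-armed bandit. Kalyanakrishnan, Tewari, Auer and Stone (2012) showed that their LUCB1 algorithm does so with $O(H\log(H/\delta))$ samples in expectation, where $H$ measures the difficulty of the instance and $\delta$ is the permitted mistake probability. We give a short proof of this theorem, for the same algorithm and the same range of parameters. The proof has no case analysis, and the only result it imports is Hoeffding's inequality, used once. It shows that on every run, the number of sampling rounds is at most a fixed quantity plus twice the number of rounds in which a confidence interval fails. We also give a short derivation of the accompanying worst case lower bound.

## 1. Introduction

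Our subject is EXPLORE-$m$, the PAC formulation of subset selection due to Kalyanakrishnan & Stone (2010). The main theorem of Kalyanakrishnan et al. (2012, Theorem 6) bounds the *expected* sample complexity of the LUCB1 algorithm for this problem. Any proof has two tasks. It must show that the algorithm samples useful arms when its confidence intervals are accurate, and it must account for the runs on which they are not.

For the first task, the original proof classifies arms by the position of their intervals relative to a threshold between the $m$-th and $(m+1)$-st means, and then examines the possible configurations. For the second, it proves two deviation bounds, applies them over the latter half of a time horizon, and sums the resulting tail bound over horizons. Two calculations are deferred to a thesis. The threshold is retained by Kaufmann & Kalyanakrishnan (2013) for KL-based intervals, and by Jamieson & Nowak (2014) and Huang et al. (2017) for selecting a single arm.

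The arguments closest to ours dispense with the threshold and compare an arm's gap directly with confidence widths. Gabillon et al. (2012) do so for their UGapE algorithm. Réda et al. (2021, Lemma 4) do so for a family of algorithms that includes LUCB, distinguishing four cases according to which of the two candidate arms are truly among the best $m$. Both analyses proceed by cases, and both assume that the intervals never fail. They therefore give high-probability bounds and leave the second task aside.

Our main contribution is to shorten both tasks. For the first, we observe that one interval, read off from the two sampled arms, contains their means along with the $m$-th and $(m+1)$-st means. Its length bounds their gaps, whichever arms they are. For the second, we count the rounds in which some interval fails, instead of excluding them. This accounting is borrowed from the regret analysis of UCB1 (Auer et al., 2002). Here it removes the second deviation bound, the half-horizon window and the summation of tails. We also shorten the proof of the lower bound of Kalyanakrishnan et al. (2012, Theorem 8), using their construction and a standard relative entropy argument.

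Section 2 fixes notation, and Section 3 contains the entire analysis of LUCB1. Section 4, which is independent of Section 3, treats the lower bound. Section 5 concludes.

## 2. Problem Setting and Notation

**Bandit instances.** There are $n\ge2$ arms. Pulling arm $a$ produces a Bernoulli reward with mean $p_a$, independently of all other pulls. For the analysis we label the arms so that $p_1\ge p_2\ge\dots\ge p_n$.

**EXPLORE-$m$.** Fix $m\in\{1,\dots,n-1\}$ and $\epsilon,\delta\in(0,1)$. Arm $a$ is *$(\epsilon,m)$-optimal* if $p_a\ge p_m-\epsilon$. An algorithm pulls arms sequentially and, on stopping, returns $m$ of them. It is *$(\epsilon,m,\delta)$-optimal* if on every instance it stops almost surely and, with probability at least $1-\delta$, returns only $(\epsilon,m)$-optimal arms. The *sample complexity* of a run is its number of pulls.

**Problem complexity.** The gaps of the arms and the complexity of the instance are

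$$
\Delta_a\stackrel{\text{def}}{=}\begin{cases}p_a-p_{m+1}&\text{if }a\le m,\\ p_m-p_a&\text{if }a>m,\end{cases}
\qquad
H\stackrel{\text{def}}{=}\sum_{a=1}^n\frac1{\max\{\Delta_a,\epsilon/2\}^2}.
$$

Kalyanakrishnan et al. (2012) write $H^{\epsilon/2}$ for $H$. We need only the following immediate facts:

$$
H\ge n\ge 2,\qquad H\ge\sum_{a=1}^n\frac1{(\Delta_a+\epsilon)^2}.\tag{1}
$$

## 3. LUCB1 Algorithm

In rounds $1,\dots,n$, LUCB1 pulls each arm once. At the start of round $t>n$, let $u_a^t$ be the number of pulls of arm $a$ so far, and $\hat p_a^t$ their average reward. The confidence interval of arm $a$ is $[\hat p_a^t-\beta_a^t,\ \hat p_a^t+\beta_a^t]$, with radius

$$
\beta_a^t\stackrel{\text{def}}{=}\sqrt{\frac{\Lambda_t}{2u_a^t}},\qquad\text{where }\Lambda_t\stackrel{\text{def}}{=}\ln\frac{5nt^4}{4\delta}.
$$

We omit the superscript $t$ when discussing a single round.

Let $High$ consist of the $m$ arms with the largest averages, and $Low$ of the others. Let $h$ be the arm of $High$ with the smallest lower confidence bound, and $l$ the arm of $Low$ with the largest upper confidence bound. Ties are broken arbitrarily. The algorithm stops and returns $High$ if

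$$
(\hat p_l+\beta_l)-(\hat p_h-\beta_h)<\epsilon.\tag{2}
$$

Otherwise it pulls both $h$ and $l$ and moves to the next round.

### 3.1. Stopping Rule

Call a round $t>n$ that the algorithm reaches *sound* if every arm's confidence interval contains its mean, and *faulty* otherwise. Let $F$ be the total number of faulty rounds, which a priori may be infinite.

**Lemma 1.** *Round $t$ is faulty with probability at most $\frac{8\delta}{5t^3}$, and $\mathbb E[F]\le\frac\delta5$.*

*Proof.* Draw each arm's sequence of rewards in advance. If round $t$ is faulty, then for some arm $a$ and some $u\le t$, the average of the first $u$ rewards of $a$ differs from $p_a$ by more than $\sqrt{\Lambda_t/(2u)}$. By Hoeffding's inequality (1963), an average of $u$ independent $[0,1]$-valued variables differs from its mean by more than $s$ with probability at most $2e^{-2us^2}$. A union bound over $a$ and $u$ gives $2nte^{-\Lambda_t}=\frac{8\delta}{5t^3}$. The second claim follows because $\sum_{t>n}t^{-3}\le\int_2^\infty x^{-3}\,dx=\frac18$. $\square$

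Correctness follows in the usual way.

**Theorem 2.** *The probability that LUCB1 returns an arm that is not $(\epsilon,m)$-optimal is at most $\delta/5$.*

*Proof.* Suppose that the algorithm stops in a sound round. If $High=\{1,\dots,m\}$, its answer is correct. Otherwise $Low$ contains an arm $i\le m$, and by (2), every $b\in High$ satisfies

$$
p_b\ge\hat p_h-\beta_h>\hat p_l+\beta_l-\epsilon\ge p_i-\epsilon\ge p_m-\epsilon .
$$

A mistake therefore requires $F\ge1$, which has probability at most $\mathbb E[F]\le\delta/5$. $\square$

### 3.2. Sampling Strategy

The next lemma says that in a sound round, one of the two pulled arms still has a wide interval compared with its gap.

**Lemma 3.** *Consider a sound round in which LUCB1 does not stop. If $a\in\{h,l\}$ has the larger of the two radii, then $\Delta_a+\epsilon\le4\beta_a$.*

*Proof.* Put $x=\hat p_l-\beta_a$ and $y=\hat p_h+\beta_a$. Since $\hat p_l\le\hat p_h$, the interval $[x,y]$ contains the confidence intervals of both $h$ and $l$. In particular it contains $p_a$.

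By the choice of $h$, the $m+1$ arms of $High\cup\{l\}$ all have lower bounds, and hence means, at least $x$. So $p_{m+1}\ge x$. By the choice of $l$, the $n-m+1$ arms of $Low\cup\{h\}$ all have upper bounds, and hence means, at most $y$. So $p_m\le y$.

Thus $p_a$, $p_m$ and $p_{m+1}$ all lie in $[x,y]$, which gives

$$
\Delta_a\le y-x=2\beta_a+(\hat p_h-\hat p_l).
$$

Since (2) fails, we also have

$$
\epsilon\le2\beta_a-(\hat p_h-\hat p_l).
$$

Adding the two inequalities proves the lemma. $\square$

The inequality has the same form as the one Gabillon et al. (2012) obtain for UGapE. The simplification lies in deriving it from the interval $[x,y]$.

### 3.3. Expected Sample Complexity

We can now prove the main theorem. Define

$$
T^*\stackrel{\text{def}}{=}16H\left(\ln\frac{H^5}{\delta}+13\right).
$$

Since $H/\delta\ge2$, we have $T^*=O(H\log(H/\delta))$ with an absolute constant.

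**Theorem 4.** *LUCB1 is $(\epsilon,m,\delta)$-optimal, and its expected sample complexity is at most*

$$
2T^*+1=O\left(H\log\frac H\delta\right).
$$

*Proof.* Fix any run, and any round $T$ in which the algorithm samples. Charge each sound round $t\le T$ to the arm $a$ given by Lemma 3. By that lemma and the definition of $\beta_a^t$,

$$
u_a^t\le\frac{8\Lambda_t}{(\Delta_a+\epsilon)^2}\le\frac{8\Lambda_T}{(\Delta_a+\epsilon)^2}.
$$

Arm $a$ is pulled whenever it is charged, so the values of $u_a^t$ in the rounds charged to it are distinct positive integers. Hence it is charged at most $8\Lambda_T/(\Delta_a+\epsilon)^2$ times. Every round is initial, faulty or sound, so (1) gives

$$
T\le n+F+8H\Lambda_T.\tag{3}
$$

The inequality $\ln z\le z-1$ yields $\ln T\le\ln(64H)-1+\frac{T}{64H}$. Substituting this and $n\le H$ into (3), we obtain

$$
T\le F+\frac T2+8H\left(\ln\frac{H^5}\delta+\frac18+\ln\frac54+4\ln64-4\right).
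$$

The numerical terms in the parentheses sum to $12.98\ldots<13$. Therefore

$$
\boxed{T\le T^*+2F.}\tag{4}
$$

By Lemma 1, $F$ is almost surely finite. So the algorithm almost surely stops, and by Theorem 2 it is $(\epsilon,m,\delta)$-optimal. Each round has at most two pulls, so the expected number of pulls is at most $2T^*+4\,\mathbb E[F]\le2T^*+1$. $\square$

The high-probability and tail bounds of Kalyanakrishnan et al. (2012, Corollary 7 and Lemma 5) also follow from (4), with different constants.

**Corollary 5.** *With probability at least $1-\delta/5$, LUCB1 samples for at most $T^*$ rounds. For every integer $T\ge2T^*$, the probability that it samples in round $T$ is at most $13\delta/T^2$.*

*Proof.* The first claim is (4) on the event $F=0$. For the second, sampling in round $T$ forces $F\ge T/4$, so some round $t\ge n+T/4$ is faulty. By Lemma 1, this has probability at most $\frac{8\delta}5\int_{T/4}^\infty x^{-3}\,dx=\frac{64\delta}{5T^2}$. $\square$

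Although we have not optimized constants, little is lost in them. The original proof states the explicit bound $292H\ln(H/\delta)+16$ on the expected sample complexity. The bound in Theorem 4 is smaller whenever $H/\delta\ge24$, and is within a factor of three of it otherwise. Its coefficient of $H\ln(1/\delta)$ is $32$.

## 4. Worst Case Lower Bound

Kalyanakrishnan et al. (2012, Theorem 8) prove the following statement for $m\ge6$, with the constant $1/18375$.

**Theorem 6.** *Let $0<\epsilon\le1/\sqrt{32}$, $0<\delta\le1/4$ and $n\ge2m$. For every $(\epsilon,m,\delta)$-optimal algorithm, there is an instance on which its worst case sample complexity is at least*

$$
\frac3{512}\cdot\frac n{\epsilon^2}\ln\frac m{8\delta}.
$$

We use their instances, and restate their summation over instances as a random choice. Their change of measure, which follows Mannor & Tsitsiklis (2004), is replaced by the standard relative entropy computation (see, for example, Kaufmann et al., 2016).

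### 4.1. Bandit Instances

Relabel the arms $0,1,\dots,n-1$, in no particular order of means. For $I\subseteq\{1,\dots,n-1\}$, the instance $\mathcal B_I$ gives mean $\frac12$ to arm $0$, mean $\frac12+2\epsilon$ to the arms of $I$, and mean $\frac12-2\epsilon$ to the rest. If $|I|=m-1$, the only correct answer is $I\cup\{0\}$. If $|I|=m$, it is $I$.

### 4.2. Bound

*Proof of Theorem 6.* Let $N$ be the largest worst case sample complexity of the algorithm on the instances $\mathcal B_I$ with $|I|=m-1$. We may assume that $N$ is finite.

Choose a pair $(I,j)$ uniformly at random, where $I\subseteq\{1,\dots,n-1\}$ has size $m-1$ and $j\in\{1,\dots,n-1\}\setminus I$. Put $J=I\cup\{j\}$. Let $P$ be the joint law of $(I,j)$ and a run on $\mathcal B_I$, and let $Q$ be the joint law of $(I,j)$ and a run on $\mathcal B_J$. All means lie in $(0,1)$, so $P$ and $Q$ have the same finite support.

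Let $E$ be the event that the algorithm returns $I\cup\{0\}$. Then $P(E)\ge1-\delta\ge\frac34$. Under $Q$, given $J$, the arm $j$ is uniform on $J$ and independent of the run. The $m$ possible sets $(J\setminus\{j\})\cup\{0\}$ are distinct wrong answers for $\mathcal B_J$, so $Q(E)\le\delta/m$. Apply the log-sum inequality on $E$ and on its complement, and use that binary entropy is at most $\ln2$:

$$
\begin{aligned}
\mathrm{KL}(P\,\|\,Q)&\ge P(E)\ln\frac{P(E)}{Q(E)}+P(E^c)\ln\frac{P(E^c)}{Q(E^c)}\\
&\ge P(E)\ln\frac1{Q(E)}-\ln2\ \ge\ \frac34\ln\frac m{8\delta}.
\end{aligned}\tag{5}
$$

On the other hand, only the rewards of arm $j$ contribute to the log-likelihood ratio $\ln(P/Q)$. Each reward $0$ contributes $\lambda$ and each reward $1$ contributes $-\lambda$, where

$$
\lambda=\ln\frac{1+4\epsilon}{1-4\epsilon}\le\frac{8\epsilon}{1-16\epsilon^2}\le16\epsilon .
$$

Under $P$, each contribution has conditional mean $4\epsilon\lambda\le64\epsilon^2$ given the past. Also under $P$, given $I$, the arm $j$ is uniform over $n-m\ge n/2$ arms and independent of the run. It is therefore pulled at most $2N/n$ times in expectation, and

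$$
\mathrm{KL}(P\,\|\,Q)\le\frac{128\,\epsilon^2N}{n}.\tag{6}
$$

Comparing (5) and (6) proves the theorem. $\square$

## 5. Conclusion

We have derived the expected sample complexity of LUCB1 from two facts: every sound round that does not stop pulls an arm whose interval is still wide, and the expected number of faulty rounds is less than one. Termination, the expectation bound and the tail bound all follow from the single inequality (4).

Section 3 uses little about the setting. It applies unchanged to arbitrary reward distributions on $[0,1]$, to $\epsilon=0$ when $p_m>p_{m+1}$, and to the variant that pulls only the arm in $\{h,l\}$ with the larger radius. It does use the symmetry of the confidence intervals, and we make no claim about the sharper information-theoretic bounds known for KL-based intervals.
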